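# Ranking from Split Samples: A Sharp Threshold for PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar and Mathkar learn PageRank from split samples, each consisting of a uniformly chosen page and one transition out of it. We ask by what factor the leading pages must exceed the rest for $t$ samples per page, with $t$ fixed, to reveal one of them. On acyclic graphs with $N$ pages and damping factor $c$, the answer changes abruptly at $t=\log\frac1{1-c}$. Above this value, a factor of order $\log N/\log\log N$ is necessary and sufficient. Below it, the factor is $N^{\theta+o(1)}$, and we find $\theta$ exactly. On arbitrary graphs, a larger constant $t$ again achieves the optimal order $\log N/\log\log N$. The unevenness of split sampling is essential for this: any scheme with a fixed cap on the number of samples per page needs a polynomial factor.

**Key words:** PageRank, Split Sampling, Sample Complexity, Phase Transition

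## 1. Introduction

Reinforcement learning replaces a transition matrix by observed transitions. Borkar and Mathkar [1] apply this idea to PageRank. Their data are independent pairs $(X,Y)$, with $X$ a uniformly chosen page and $Y$ the next page visited. They prove convergence of a stochastic approximation driven by these *split samples*, and estimate the time it takes to place the leading pages near the top. Their experiments suggest that this happens sooner when the PageRank values are more spread out.

Our interest is in how far spread can substitute for data. With $tN$ samples and $t$ fixed, only a fraction $\lambda=1-e^{-t}$ of the pages ever appear as $X$, so the PageRank vector cannot in general be estimated consistently. One may still hope to find a page that stands well above the rest. A path with $k$ forced links contributes $c^k$ to PageRank and is fully observed with probability $\lambda^k$. This suggests a transition at $\lambda=c$, in analogy with percolation on trees [2]. We prove this for acyclic graphs and determine the exponent below the transition. Cycles move the transition, but a constant number of samples per page still suffices on every graph.

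Earlier methods for finding pages of high PageRank choose which pages to inspect. This is true of Monte Carlo methods [3], of the nearly optimal algorithm of Borgs, Brautbar, Chayes and Teng [4], and of recent instance-optimal estimators for a single page [5]. Their walks can always be continued, whereas a walk on split samples ends at the first page that was missed. Closest to our analysis is FrogWild [6], which controls dependent walkers through their intersection probabilities, but has the whole graph available. Worst-case $\ell_p$ errors caused by missing links are studied in [7]. We know of no earlier threshold result for the present problem.

Several of our tools are standard. We run walks on stored lists of transitions, as in Wilson's algorithm [8], and let the walks share them, as in [9]. We correct for missing data by inverse probability weights [10], and count disjoint occurrences as Erdős and Tetali do [11]. We also reverse the surfer in time; see [12] for the relation between PageRank and time reversal.

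Section 2 gives the algorithm, states the results and proves the upper bounds. Section 3 proves the lower bounds. Section 4 discusses fixed sample sizes and the iteration of [1], and Section 5 lists what remains open.

## 2. The Algorithm

Let $P=[p(i,j)]$ be a non-negative $N\times N$ matrix whose rows sum to $1$, or to $0$ for *dangling* pages. Fix $c\in(0,1)$ and define $z$ as in [1] by
$$z=\mathbf 1+cP^Tz .$$
This is proportional to PageRank, with the usual uniform jump from dangling pages. We call $P$ *acyclic* if its positive entries form no directed cycle or self-loop.

A split sample is $(X,Y)$ with $X$ uniform and $Y\sim p(X,\cdot)$; $Y$ is blank if $X$ is dangling. We observe a Poisson$(tN)$ number of independent samples. Thus the pages have independent lists of *records*, each list of Poisson$(t)$ length. Put
$$q_j=\Pr(\mathrm{Poisson}(t)\ge j),\qquad \lambda=q_1=1-e^{-t}.$$

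Write $z_{(1)}\ge z_{(2)}\ge\cdots$ for the ordered entries of $z$. Say that $P$ has *gap $K$ at rank $m$* if $z_{(m)}\ge Kz_{(m+1)}$. A rule *succeeds* if it names one of the top $m$ pages. It knows $N,c,t$, but neither $P$ nor $m$.

Let $K_{\rm all}(N,t)$ be the infimum of those $K>1$ for which some rule succeeds with probability at least $2/3$ for every $(P,m)$ with gap $K$. Define $K_{\rm acy}(N,t)$ in the same way for acyclic $P$. Finally, let $r$ be the least integer with $r!\ge N^2$, so that $r\sim 2\log N/\log\log N$.

A path $\omega=(\omega_0,\dots,\omega_k)$ may repeat pages. It has length $|\omega|=k$ and *body* $B(\omega)=\{\omega_0,\dots,\omega_{k-1}\}$. Let $p(\omega)$ be the product of its transition probabilities, and let $q(\omega)=\prod_i q_{k_i}$, where $k_i$ counts its departures from page $i$. Including the path of length zero,
$$z(u)=\sum_{\omega\text{ ending at }u}c^{|\omega|}p(\omega).\tag{1}$$

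The algorithm releases up to $N$ surfers, one at a time, on the same data.

1. A surfer starts at a uniformly chosen page. On its own $j$th visit to a page, it follows that page's $j$th record. It halts if this record is absent or blank.
2. The surfer draws an independent uniform $U\in[0,1]$. An initial segment $\omega$ of its route, of positive length, is *accepted* if $U\le c^{|\omega|}/q(\omega)$.
3. As soon as some page is the endpoint of $r$ accepted paths with pairwise disjoint bodies, output that page. If this never happens, output any page.

A given surfer begins its route with $\omega$ with probability $p(\omega)q(\omega)/N$. It therefore has $\omega$ accepted with probability
$$\frac1N\,p(\omega)\min\{q(\omega),c^{|\omega|}\}.\tag{2}$$
Both events depend only on that surfer's random choices and on the records in $B(\omega)$.

If $P$ is acyclic, only first records are used, and surfers that meet stay together. Step 3 then just counts the distinct links through which accepted paths enter each page. The expected running time is $O(N)$.

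Below, $N$ is large, and the constants in $\lesssim$ and $\asymp$ may depend on $c$ and $t$.

**Theorem 1:** Let $t_c=\log\frac1{1-c}$.

(i) If $t>t_c$, then $K_{\rm acy}\asymp r$.

(ii) If $t=t_c$, then $r\lesssim K_{\rm acy}\lesssim r\log N$.

(iii) If $0<t<t_c$, then
$$\Big(\frac N{\log N}\Big)^{\theta}\lesssim K_{\rm acy}\lesssim N^{\theta}r^{1-\theta},\qquad \theta=\theta(c,\lambda):=\frac{\log(c/\lambda)}{\log(c/\lambda^2)} .$$

**Theorem 2:** There is an absolute constant $C_0$ such that $K_{\rm all}\asymp r$ whenever $t\ge \frac{C_0}{1-c}\log\frac2{1-c}$. If $t<\frac c{1-c}$, then $K_{\rm all}\ge N^{\eta}$ for some $\eta=\eta(c,t)>0$.

For $c=0.85$ we have $t_c\approx1.90$ and $c/(1-c)\approx5.67$. At $t=0.5,\,1,\,1.5$, the exponent $\theta$ is about $0.45,\,0.39,\,0.26$.

The algorithm attains all the upper bounds. By changing constants, it does so with any prescribed success probability below $1$. All the lower bounds hold already for $m=1$.

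For the analysis, let $S$ be the set of the top $m$ pages and put $Z=z_{(m+1)}\ge1$. An *entrance path* to $v\in S$ is a path of positive length that ends at $v$ and has its body outside $S$. Each surfer follows at most one entrance path. For a set $\Omega$ of entrance paths to $v$, put
$$W=\sum_{\omega\in\Omega}p(\omega)\min\{q(\omega),c^{|\omega|}\}.$$
By (2), $W\le N$. Among the first $M$ surfers, let $T$ count those with an accepted path in $\Omega$. Let $T'$ count the ordered pairs of distinct such surfers whose paths have intersecting bodies. Then $\mu:=ET=MW/N$.

**Lemma 1:** Suppose that, for some $\Gamma\ge1$ and all $M\le N$,
$$ET'\le\mu\,\Gamma MZ/N.\tag{3}$$
If $0<\delta<1$ and $W\ge256\,\delta^{-2}r\Gamma Z$, the algorithm fails with probability at most $\delta+1/N$.

**Proof:** Take $M=\lfloor\delta N/(8\Gamma Z)\rfloor$. Since $W\le N$, we have $M\ge1$, and hence $\mu\ge16r/\delta$. Also $ET'\le\delta\mu/8$.

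Acceptance events for different surfers and disjoint bodies are independent. Thus $\operatorname{Var}T\le\mu+ET'\le2\mu$, and
$$\Pr(T<\mu/2)+\Pr(T'>\mu/4)\le 8/\mu+\delta/2\le\delta .$$
Outside these two events, discard every path whose body meets another. At least $T-T'\ge\mu/4\ge r$ paths remain, so step 3 has produced an output by surfer $M$.

Now fix $u\notin S$. By the same independence, (1) and (2), the first $M$ surfers produce $r$ accepted paths to $u$ with disjoint bodies with probability at most
$$\binom Mr\Big(\frac ZN\Big)^r\le\frac1{r!}\le N^{-2}.$$
Sum over $u$. □

We shall check (3) as follows. Condition on one surfer having $\omega\in\Omega$ accepted. Suppose that a second surfer follows $\omega'\in\Omega$ and first meets $B(\omega)$ at $w$. Let $\alpha$ be its route up to that moment. Since $B(\alpha)\cap B(\omega)=\emptyset$, each possible $\alpha$ still has probability $p(\alpha)q(\alpha)/N$.

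Suppose the probability of accepting $\omega'$, given the route, is at most
$$\kappa(w)\,c^{|\alpha|}/q(\alpha).\tag{4}$$
Summing over $\alpha$ with (1) gives at most $\kappa(w)z(w)/N\le\kappa(w)Z/N$. So (3) holds for any $\Gamma\ge1$ that bounds $\sum_{w\in B(\omega)}\kappa(w)$ uniformly in $\omega$.

We next choose $v$. Let $F(v)=\sum c^{|\omega|}p(\omega)$, the sum being over all entrance paths to $v$. Cutting the paths in (1) at their first visit to $S$ gives
$$\sum_{v\in S}z(v)\le\frac1{1-c}\sum_{v\in S}\big(1+F(v)\big).$$
We may assume $K\ge2/(1-c)$. Then some $v\in S$, fixed from now on, satisfies
$$F:=F(v)\ge(1-c)KZ/2\ge1.\tag{5}$$

**Proof of the upper bounds in Theorem 1:** Here $q(\omega)=\lambda^{|\omega|}$. Let $e_k$ be the sum of $p(\omega)$ over entrance paths to $v$ of length $k$. Then $F=\sum_{k\ge1}c^ke_k$ and $\sum_ke_k\le N$. Separating the last step of each path gives $F\le cZe_1$.

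Let $L$ be the least integer with $Nc^{L+1}\le F/2$. Then
$$1\le L\lesssim\log N,\qquad c^L>\frac F{2N},\qquad\sum_{k\le L}c^ke_k\ge\frac F2.\tag{6}$$

Suppose first that $\lambda\ge c$. Let $\Omega$ consist of the entrance paths to $v$ of length at most $L$, so that $W\ge F/2$. If $w$ lies $j$ steps before the end of $\omega$, then $\omega'$ shares those $j$ steps. Hence (4) holds with $\kappa(w)=(c/\lambda)^j$, and we may take $\Gamma=\sum_{j=0}^L(c/\lambda)^j$. This is bounded for $\lambda>c$ and is $O(\log N)$ for $\lambda=c$. Lemma 1 and (5) give the upper bounds in (i) and (ii).

Suppose next that $\lambda<c$, so that every segment is accepted. Let $\Omega$ consist of the entrance paths to $v$ of a single length $k$, so that $W=W_k:=\lambda^ke_k$. With $j$ as before, $|\alpha|=k-j$. Thus (4) holds with $\kappa(w)=(\lambda/c)^{k-j}$, and $\Gamma=c/(c-\lambda)$ works for every $k$.

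Define $a>0$ by $\lambda/c=c^a$; then $\theta=a/(1+2a)$. By (5) and (6),
$$W_1\gtrsim F/Z\gtrsim K,\qquad \max_{k\le L}W_k\gtrsim F(\lambda/c)^L\gtrsim KZ\,(KZ/N)^a .$$
Take the geometric mean of these bounds with weights $a/(1+a)$ and $1/(1+a)$. This gives
$$\frac{\max_kW_k}{Z}\gtrsim\big(K^{1+2a}N^{-a}\big)^{1/(1+a)} .$$
Lemma 1 therefore applies once $K$ is a sufficiently large multiple of $N^\theta r^{1-\theta}$. □

With cycles, a path that revisits pages can have very small $q(\omega)$, and surfers that meet can separate again. We handle both difficulties by restricting $\Omega$. Call an entrance path $\omega$ to $v$ *good* if every initial segment $\alpha$ satisfies
$$\frac{c^{|\omega|}}{q(\omega)}\le c^{(|\omega|-|\alpha|)/2}\,\frac{c^{|\alpha|}}{q(\alpha)}.\tag{7}$$

**Lemma 2:** If $t\ge\frac{C_0}{1-c}\log\frac2{1-c}$, with $C_0$ a sufficiently large absolute constant, then $\sum_{\omega\ \rm good}c^{|\omega|}p(\omega)\ge 7F/8$.

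**Proof:** Choose an entrance path $\omega$ to $v$ with probability $c^{|\omega|}p(\omega)/F$. Read it backwards, writing $V_j=\omega_{|\omega|-j}$ for $1\le j\le|\omega|$.

For $i\notin S$, let $z'(i)$ be the sum (1) restricted to paths that avoid $S$. A telescoping product shows that $(V_j)$ is a killed Markov chain. It starts at $i$ with probability $cz'(i)p(i,v)/F$. From $u$ it moves to $i$ with probability $cz'(i)p(i,u)/z'(u)$, and is killed with probability $1/z'(u)$.

Let $\mathcal F_j$ be its history to time $j$. Let $I_{j,s}$ indicate that it is alive at time $j+s$ and that $V_{j+s}=V_j$. The factors $z'$ cancel around a closed path, so
$$E[I_{j,s}\mid\mathcal F_j]\le c^s.\tag{8}$$

Let $R_j$ count the indices $i\ge j$ with $V_i=V_j$. In forward time, this departure from $V_j$ uses the $R_j$th record. Put $\xi_j=\log(q_{R_j-1}/q_{R_j})$, with $\xi_j=0$ after killing, and put $\gamma=\log(1/c)$. The path is good if
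$$\sum_{j\le d}\xi_j\le\gamma d/2\quad\text{for all }d\ge1.$$

We may assume $t\ge12$. For every integer $x\ge1$,
$$\log\frac{q_{x-1}}{q_x}\le\frac{\Pr(\mathrm{Poisson}(t)=x-1)}{q_x}\le\frac xt .$$
For $x\le t/2$, the middle term is also at most $2e^{-t/8}$, by the Chernoff bound. If $R_j>t/2$, the chain returns to $V_j$ at some lag $s\ge R_j-1\ge t/3$, and then $R_j/t\le s$. Hence
$$\xi_j\le2e^{-t/8}+\sum_{s\ge t/3}sI_{j,s}.$$

The variables $\Delta_{j,s}=I_{j,s}-E[I_{j,s}\mid\mathcal F_j]$ have second moment at most $c^s$. For fixed $s$, they are orthogonal at indices $j$ at least $s$ apart. Thus $\|\sum_{j\le d}\Delta_{j,s}\|_2^2\le2sdc^s$. Put
$$\zeta=\sum_{s\ge t/3}\sqrt2\,s^{3/2}c^{s/2},\qquad G_d=\sum_{s\ge t/3}s\sum_{j\le d}\Delta_{j,s}.$$
By (8) and Minkowski's inequality,
$$\sum_{j\le d}\xi_j\le(2e^{-t/8}+\zeta)d+G_d,\qquad\|G_d\|_2\le\zeta\sqrt d .$$

Now $\gamma\ge1-c$, and $\zeta\le C(1-c)^{-5/2}e^{-(1-c)t/12}$ for an absolute constant $C$. For large $C_0$, both $\zeta$ and $2e^{-t/8}$ are therefore at most $\gamma/32$. Chebyshev's inequality gives $\Pr(G_d>\gamma d/8)\le1/(16d)$.

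Sum this over $d=1,2,4,\dots$. With probability at least $7/8$, we have $\sum_{j\le d}\xi_j\le3\gamma d/16$ for all these $d$. Since $\xi_j\ge0$, the sum is then at most $3\gamma d/8$ for every $d$. □

**Proof of the upper bound in Theorem 2:** Let $\Omega$ be the set of good paths. Taking $|\alpha|=0$ in (7) shows that $c^{|\omega|}\le q(\omega)$. Hence $W\ge7F/8$ by Lemma 2.

Consider an intersecting pair $(\omega,\omega')$. Let $d$ be the number of steps of $\omega$ after it first meets $B(\omega')$, and define $d'$ symmetrically. At the cost of a factor $2$, we need only count pairs with $d'\ge d$.

For $w\in B(\omega)$, let $j(w)$ be the number of steps of $\omega$ after its last visit to $w$. Distinct pages have distinct values of $j(w)$. If $\omega'$ first meets $B(\omega)$ at $w$, then $w\in B(\omega')$, so $j(w)\le d\le d'$. Applying (7) to $\omega'$ gives (4) with $\kappa(w)=c^{j(w)/2}$.

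Thus (3) holds with $\Gamma=2/(1-\sqrt c)$. Lemma 1 and (5) finish the proof. □

## 3. Lower Bounds

The first obstruction is the largest in-degree that sampling produces by chance.

**Lemma 3:** For every fixed $t>0$, $K_{\rm acy}\gtrsim r$.

**Proof:** Take $n=\lfloor N/2\rfloor$ sources and $n$ dangling targets, leaving any remaining page isolated. Choose a target $v$ uniformly. For a parameter $1\le D\le n$, each source moves to $v$ with probability $(1+D)/(n+D)$, and to each other target with probability $1/(n+D)$. Then $z(v)\ge cD/2$, and all other entries are at most $2$.

Compare the law of the data with its law when the sources move uniformly over the targets. The relative entropy is at most
$$tN\,\frac{1+D}n\log(1+D)\le3t(1+D)\log(1+D).$$
By Fano's inequality, any rule finds $v$ with probability at most
$$\frac{3t(1+D)\log(1+D)+\log2}{\log n}.$$
This is below $3/5$ when $D$ is a sufficiently small multiple of $r$. □

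The second obstruction is a tree that transmits PageRank but falls apart under sampling. For $0<\beta\le1$, put
$$\varphi(\beta)=\frac{c\beta}{1-c+c\beta}.$$
Suppose a page moves to its parent with probability $\beta$ and otherwise loops. Let $y$ be one plus the PageRank it receives from other pages. Then its own PageRank is $y/(1-c+c\beta)$, and it passes $\varphi(\beta)y$ to its parent.

**Lemma 4:** Fix $\beta$, and put $\tilde c=\varphi(\beta)$ and $\tilde\lambda=1-e^{-t\beta}$. If $\tilde\lambda<\tilde c$, there is a family of matrices with gap $\gtrsim(N/\log N)^{\theta(\tilde c,\tilde\lambda)}$ at rank $1$ on which every rule has average success probability at most $3/5$. The implied constant may depend on $\beta$. For $\beta=1$, these matrices are acyclic.

**Proof:** Write $\rho=\tilde\lambda/\tilde c=\tilde c^{\,a}$ and $\theta=a/(1+2a)$. Set
$$D=\lfloor(N/\log N)^\theta\rfloor,\qquad k_0=1+\Big\lceil\frac{\log D}{\log(1/\rho)}\Big\rceil,\qquad L=k_0+J,$$
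where the constant $J$ is chosen below.

*The matrices.* Take two copies of an ordered rooted tree whose level $k$, for $1\le k\le L$, has
$$\ell_k=D\,2^{\lfloor(k-1)\log_2(1/\tilde c)\rfloor}$$
vertices. Each vertex at level $1\le k<L$ has $b_k=\ell_{k+1}/\ell_k$ children. Note that
$$\ell_k\asymp D\tilde c^{-k},\qquad \ell_k/\ell_j\le2\tilde c^{-(k-j)}\quad(j\le k).\tag{9}$$
Since $\tilde c^L\asymp D^{-1/a}$, the trees have $O(D^{1+1/a})=o(N)$ vertices.

The roots are dangling. Every other tree vertex moves to its parent with probability $\beta$ and otherwise loops. Add $\lfloor N/2\rfloor$ sources, each moving uniformly to the leaves of the first tree. Leave the remaining pages isolated. Assign a fixed set of labels to the vertices of the two trees by a uniformly random bijection.

The sources contribute $\Phi\asymp N\tilde c^L\asymp D^2\log N$ to the first root. By (9), the second root has PageRank $O(DL)$, and every other page has PageRank $O(L+\Phi/D)$. Both bounds are $O(D\log N)$, so the gap is $\gtrsim D$.

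*An exchange that preserves the data.* Call a non-root vertex *hidden* if none of its records points to its parent. Vertices are hidden independently, each with probability $1-\tilde\lambda$.

Declare both roots *active* and proceed level by level. In each tree, list the hidden children of the active vertices from left to right. Pair the two lists in order until one is exhausted, and exchange the subtrees rooted at each pair. The children not exchanged are the active vertices of the next level. The two trees always have the same number $s_k$ of active vertices at level $k$.

If $s_L=0$, every leaf has changed trees. In that case interchange the names "first" and "second", so that the sources again feed the first tree, and leave all records unchanged.

This defines a map on labelled configurations with $s_L=0$. It is an involution: the procedure is symmetric in the two trees, and a second run selects the same positions. It preserves probability, because the labelling is uniform and only hidden vertices acquire new parents. It also preserves the data, while making the other root the top page. Every rule therefore succeeds with probability at most
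$$\tfrac12+\tfrac12\Pr(s_L>0).$$

*The active vertices die out.* We have $s_1\le D$. Given the past, $s_{k+1}$ is the maximum of two independent Binomial$(b_ks_k,\tilde\lambda)$ variables. If their common mean is $x$, this maximum has mean at most $x+\sqrt x$. By Jensen's inequality,
$$\sqrt{Es_{k+1}}\le\sqrt{\tilde\lambda b_k\,Es_k}+\tfrac12 .$$
Iterating and using (9),
$$\sqrt{Es_k}\le\sqrt{2D\rho^{k-1}}+\frac1{1-\sqrt\rho}.$$
Thus $Es_k\le C_1$ for $k\ge k_0$, where $C_1$ depends on neither $N$ nor $J$.

Each event $s_k>20C_1$ with $k\ge k_0$ has probability at most $1/20$. So, with probability at least $9/10$, at least half the levels $k_0,\dots,L-1$ have $s_k\le20C_1$.

At each such level, all children of active vertices are hidden with conditional probability at least $p_0=(1-\tilde\lambda)^{80C_1/\tilde c}$. When this happens, the process is absorbed at zero. Hence
$$\Pr(s_L>0)\le\tfrac1{10}+(1-p_0)^{J/2}\le\tfrac15$$
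for a sufficiently large constant $J$. □

**Proof of the lower bounds in Theorems 1 and 2:** Lemma 3 gives all the bounds of order $r$, since $K_{\rm all}\ge K_{\rm acy}$. Lemma 4 with $\beta=1$ gives Theorem 1(iii). Finally, $\tilde\lambda/\tilde c\to t(1-c)/c$ as $\beta\downarrow0$. If $t<c/(1-c)$, Lemma 4 therefore applies with a small fixed $\beta$. □

One might expect to do better by sampling every page equally often, so that none is missed. Compared with Theorem 2, the next result shows that this is much worse.

**Theorem 3:** For every integer $h\ge1$ there is $\eta=\eta(c,h)>0$ with the following property. Any scheme that draws at most $h$ transitions from each page, even adaptively, succeeds with probability at most $\frac12+o(1)$ on some $P$ with gap $N^\eta$ at rank $1$.

**Proof:** We use moment matching for binomial mixtures, as in [13], and compound its effect along a chain.

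Put $\beta_j=\frac12+\frac j{2(h+1)}$ for $0\le j\le h+1$. Define two probability laws by giving $\beta_j$ mass $2^{-h}\binom{h+1}j$, one law using even $j$ and the other odd $j$. The difference of their expectations is a multiple of an $(h+1)$st finite difference. They therefore agree on polynomials of degree at most $h$. They disagree on $\varphi$, whose $(h+1)$st derivative has no zero. Name them $\nu_+$ and $\nu_-$ so that their means of $\varphi$ satisfy $\varphi_+>\varphi_-$.

Take two dangling roots. Attach to each $\lfloor\sqrt N\rfloor$ disjoint chains of
$$L=\Big\lfloor\frac{\log N}{8\log(1/\varphi_-)}\Big\rfloor$$
pages. A fair coin assigns $\nu_+$ to one root and $\nu_-$ to the other. Each chain page independently draws its own $\beta$ from its root's law. It moves toward the root with probability $\beta$ and otherwise loops. Add $\lfloor N/2\rfloor$ sources moving uniformly to the far ends of all the chains, and leave the remaining pages isolated.

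The PageRank of a root is $O(\sqrt N)$ plus $\frac c2\lfloor N/2\rfloor$ times the average, over its chains, of $\prod\varphi(\beta)$. This average has mean $\varphi_\pm^L\ge N^{-1/8}$ and standard deviation $O(N^{-1/4})$. All other pages have PageRank $O(\sqrt N)$. With probability $1-o(1)$, the root assigned $\nu_+$ is thus the top page, with gap $(1+o(1))(\varphi_+/\varphi_-)^L\ge N^\eta$ for a suitable $\eta>0$.

The probability of any string of $h$ outcomes at a chain page is a polynomial of degree at most $h$ in $\beta$. Hence the first $h$ transitions from all pages, taken together, are independent of the coin. No scheme can name the root assigned $\nu_+$ with probability above $1/2$. □

## 4. Remarks

1. The Poisson sample size is a convenience. With probability $1-o(1)$, a sample of size $\lfloor tN\rfloor$ contains a Poisson$((t-\epsilon)N)$ sample and is contained in a Poisson$((t+\epsilon)N)$ sample. Theorem 1(i), the exponent in Theorem 1(iii), and Theorem 2 therefore hold for a fixed sample size too.

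2. The iteration of [1],
$$x_{n+1}(i)=x_n(i)+a(n)\big(I\{X_{n+1}=i\}(1-x_n(i))+c\,x_n(X_{n+1})I\{Y_{n+1}=i\}\big),$$
cannot attain these bounds. Start it from a constant vector, with any deterministic step sizes, and run it for $n=o(N\log N)$ steps.

   Fix $0<\epsilon<1/2$. Use the chains from Theorem 3, now with $\beta=1$ and $L=\lceil\epsilon\log N/\log(1/c)\rceil$, and let the sources feed only the first root's chains. This graph is acyclic and has gap $\gtrsim N^{1/2-\epsilon}$.

   The sources can affect a root's iterate only if the $L$ links of some chain are sampled in order. This has probability at most
$$\sqrt N\binom nLN^{-L}\le\sqrt N\Big(\frac{en}{NL}\Big)^L\to0 .$$
   Otherwise the two roots have the same iterates as they would if the sources were dangling, and those iterates are exchangeable. So the top page strictly leads the other root with probability at most $\frac12+o(1)$. The cost of seeing links in order is familiar from random-order streams [14]. Our algorithm avoids it by storing the records.

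3. When $m>1$, no fixed $t$ allows all the top $m$ pages to be recovered with probability tending to one. The second page may owe its rank to a single link from the first, and that link is missed with probability $e^{-t}$. This is why we ask for one page above the gap.

## 5. Conclusions

1. On acyclic graphs, the gap needed to find a leading page is polylogarithmic exactly when the fraction of pages sampled is at least the damping factor. The precise logarithmic factors at and below this threshold remain open.

2. On arbitrary graphs, linearly many split samples achieve the optimal gap $\log N/\log\log N$. The necessary number per page is determined up to a factor of order $\log\frac1{1-c}$ as $c\uparrow1$. We have not found the exact constant. With cycles, step 3 may also require exhaustive search, so Theorem 2 is a statement about sample complexity only.

3. Split sampling occasionally gives a page far more records than average. These pages let the algorithm account for repeated visits without bias. Theorem 3 shows that no fixed cap on samples per page can replace them.
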